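\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\newcommand{\PP}{\mathbb{P}}

\title{A short proof of sign and rank consistency in\\
latent variable graphical model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In their discussion of \citet{CPW}, \citet{RZ} made an attractive observation:
a Gaussian graphical model with latent variables can be selected by one linear
program followed by two thresholding steps. The program is the CLIME of
\citet{CLL}. Their first theorem recovers the signs of the sparse component of
the model, and their second recovers the number of latent variables. In this
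note we derive both theorems from the Chernoff bound for a chi-square variable.

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ observations of $p\ge2$
variables, and put $\Sigma_n=n^{-1}\sum_kX_kX_k^T$. Integrating out the latent
variables leaves a concentration matrix of the form
\[
\Omega=\Sigma^{-1}=S^*-L^*,
\]
where $S^*=(s^*_{ij})\succ0$ describes the conditional graph and
$L^*\succeq0$ has rank $r$. Write $\Sigma=(\sigma_{ij})$ and
$\Omega=(\omega_{ij})$, and let $\omega_j$ and $e_j$ be the $j$th columns of
$\Omega$ and $I$. For vectors and matrices alike, $\|\cdot\|_1$ is the sum and
$\|\cdot\|_\infty$ the maximum of the absolute values of the entries. The
Euclidean and spectral norms are denoted by $\|\cdot\|$, and the largest
absolute row sum by $\|\cdot\|_{1\to1}$. From the standing assumptions of Ren
and Zhou we keep
\begin{equation}\label{model}
1/M\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le M,\qquad
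\|S^*\|_{1\to1}\le M_p,\qquad \|L^*\|_{1\to1}\le M_p,
\end{equation}
where $M\ge1$ is a constant and $M_p$ may grow. Let $s_0(p)$ bound the number
of nonzero entries in each row of $S^*$. The two signal strengths are $\theta$,
the least nonzero $|s^*_{ij}|$, and $\sigma$, the least nonzero eigenvalue of
$L^*$.

The original proofs have three main components:
\begin{enumerate}
\item[(1)] an entrywise deviation bound for $\Sigma_n-\Sigma$, quoted from
\citet{BL}, which is converted into feasibility of $\Omega$;
\item[(2)] a chain of estimates for the error $\Delta$ of the linear program,
which bounds $\Sigma_n\Delta$, then $\Sigma\Delta$ by a second use of the
deviation bound, and finally $\Delta$;
\item[(3)] a spectral norm bound for $\Sigma_n-\Sigma$, quoted from
\citet{CPW}, which rests on the singular value inequalities of \citet{DS}.
\end{enumerate}
The chain comes from Theorem 6 of \citet{CLL}, and it recurs in later work such
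as \citet{LT} and \citet{WFO}. Here we obtain feasibility directly by
polarization. A one-line identity then takes the place of the chain, and the
spectral bound follows by computing one probability in two orders.

Several of these ideas have earlier sources. The closest work is \citet{CLZ},
on an adaptive CLIME without latent variables. Their Lemma 1 already controls
$\Sigma_n\Omega-I$ rather than $\Sigma_n-\Sigma$, but it assumes
$\log p=O(n^{1/3})$ and so does not cover the range $\log p=o(n)$ needed here.
Identity \eqref{identity} below is the familiar reason why a left inverse
equals a right inverse. As we recall, its matrix form also occurs in their
proofs, and we do not claim it as new. Polarization is the usual way to treat
sample covariances; see \citet{BL}. For the spectral norm,
\citet[Section 2.1]{Zh} avoids nets by placing small balls inside a larger
ball and applying the PAC-Bayesian variational inequality. We use the same
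geometry, with only Fubini's theorem. Testing an extreme eigenvalue at a random
vector is also an old device; see \citet{Di}.

\section{Model selection consistency}

Our only probabilistic tool is the following standard bound. For fixed
$w\in\mathbb{R}^p$ and $0<t\le1$,
\begin{equation}\label{chi}
\PP\bigl(|w^T(\Sigma_n-\Sigma)w|>t\,w^T\Sigma w\bigr)\le2e^{-nt^2/8}.
\end{equation}
Indeed, the event is empty if $w=0$. Otherwise $w^T\Sigma_nw/w^T\Sigma w$ is
the average of $n$ independent copies of $g^2$, where $g\sim N(0,1)$. For
$|u|\le1/4$,
\[
\log\mathbb{E}e^{u(g^2-1)}=-u-\tfrac12\log(1-2u)\le\frac{u^2}{1-2|u|}\le2u^2,
\]
and Markov's inequality with $u=\pm t/4$ gives \eqref{chi}.

\subsection{Sign consistency for $S^*$}

The procedure is that of Ren and Zhou. Let $\hat S_1=(\hat s^1_{ij})$ be any
solution of
\begin{equation}\label{lp}
\min_{S\in\mathbb{R}^{p\times p}}\|S\|_1\qquad\text{subject to}\qquad
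\|\Sigma_nS-I\|_\infty\le\tau_n;
\end{equation}
one exists whenever the constraint can be met. Form a symmetric matrix $\hat S$
by letting $\hat s_{ij}=\hat s_{ji}$ be whichever of $\hat s^1_{ij}$ and
$\hat s^1_{ji}$ is nearer to zero, with ties broken arbitrarily. Finally,
define $\tilde S$ by
$\tilde s_{ij}=\hat s_{ij}\mathbf{1}\{|\hat s_{ij}|>9M_p\tau_n\}$.

\begin{theorem}\label{sign}
Assume \eqref{model}, and let
\[
\tau_n\ge8M\sqrt{(\log p)/n}\qquad\text{and}\qquad
\|L^*\|_\infty\le M_p\tau_n .
\]
Then, with probability at least $1-4p^{-6}$,
\begin{equation}\label{sup}
\|\hat S-S^*\|_\infty\le5M_p\tau_n .
\end{equation}
On this event $\tilde S$ vanishes wherever $S^*$ does, and
$\sign(\tilde S)=\sign(S^*)$ provided that $\theta>14M_p\tau_n$.
\end{theorem}

\begin{proof}
If $\tau_n\ge1$, then $\hat S=0$ and \eqref{sup} is immediate from
$\|S^*\|_\infty\le M_p$. So suppose $\tau_n<1$, and put $t=\tau_n/M<1$. For
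$w_\pm=e_i\pm\omega_j$ we have
\begin{gather*}
4(\Sigma_n\Omega-I)_{ij}
=w_+^T(\Sigma_n-\Sigma)w_+-w_-^T(\Sigma_n-\Sigma)w_-,\\
w_+^T\Sigma w_++w_-^T\Sigma w_-=2(\sigma_{ii}+\omega_{jj})\le4M .
\end{gather*}
By \eqref{chi} for these $2p^2$ vectors,
$\|\Sigma_n\Omega-I\|_\infty\le tM=\tau_n$ outside an event of probability at
most $4p^2e^{-nt^2/8}\le4p^{-6}$.

Suppose, then, that $\Omega$ is feasible for \eqref{lp}, and let $b$ be the
$j$th column of $\hat S_1$. Exchanging this column for $\omega_j$ preserves
feasibility, so minimality gives $\|b\|_1\le\|\omega_j\|_1\le2M_p$. Since
$\Sigma_n$ and $\Omega$ are symmetric,
\begin{equation}\label{identity}
\hat s^1_{ij}-\omega_{ij}=\omega_i^T(\Sigma_nb-e_j)-b^T(\Sigma_n\omega_i-e_i).
\end{equation}
Each term on the right pairs a vector of $\ell_1$ norm at most $2M_p$ with a
vector of $\ell_\infty$ norm at most $\tau_n$. Hence
$\|\hat S_1-S^*\|_\infty\le4M_p\tau_n+\|L^*\|_\infty\le5M_p\tau_n$, and
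\eqref{sup} follows because $S^*$ is symmetric.

By \eqref{sup}, if $s^*_{ij}=0$ then $\hat s_{ij}$ falls below the threshold.
If $|s^*_{ij}|>14M_p\tau_n$, then $|\hat s_{ij}|>9M_p\tau_n$ and $\hat s_{ij}$
has the sign of $s^*_{ij}$.
\end{proof}

\begin{remark}\label{full1}
Ren and Zhou take $\tau_n=C_1M_p\sqrt{(\log p)/n}$, with $C_1$ large in terms
of $M$. Since $M_p\ge s^*_{11}\ge\omega_{11}\ge1/M$, this choice is admissible
for every $C_1\ge8M^2$. Thus Theorem \ref{sign} contains their Theorem 1, for
the same estimator and threshold. Their constants $9$ and $18$ become $5$ and
$14$, and the hypothesis $(\log p)/n\to0$ is not needed.
\end{remark}

\begin{remark}
The smallest admissible $\tau_n$ does not involve $M_p$. With that choice, and
the correspondingly stronger bound on $\|L^*\|_\infty$, the requirement on
$\theta$ has order $M_p\sqrt{(\log p)/n}$ instead of $M_p^2\sqrt{(\log p)/n}$.
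This is the order of the lower bound announced in Remark 2 of \citet{RZ}.
Without latent variables, the same gain is due to \citet{CLZ}.
\end{remark}

\subsection{Rank consistency for $L^*$}

When $\Sigma_n$ is invertible, set $\hat L=\tilde S-\Sigma_n^{-1}$. (The
difference is printed in the opposite order in \citet{RZ}. This is a misprint,
since $L^*=S^*-\Omega$.) Obtain $\tilde L$ from the spectral decomposition of
$\hat L$ by keeping only the eigenvalues that exceed $C_3\sqrt{p/n}$, with
$C_3$ as below.

\begin{theorem}\label{rank}
Suppose that the assumptions for \eqref{sup} hold with
$\tau_n=C_1M_p\sqrt{(\log p)/n}$, and that
\[
n\ge400p\qquad\text{and}\qquad M_p^2s_0(p)\le\sqrt{p/\log p}.
\]
Put $C_3=20M+14C_1$. With probability at least $1-2e^{-2p}-4p^{-6}$, the matrix
$\Sigma_n$ is invertible and
\begin{equation}\label{spec}
\|\hat L-L^*\|\le C_3\sqrt{p/n}.
\end{equation}
On this event $\rank(\tilde L)=\rank(L^*)$ provided that
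$\sigma>2C_3\sqrt{p/n}$.
\end{theorem}

\begin{proof}
Put $A=\Omega^{1/2}\Sigma_n\Omega^{1/2}-I$ and $t=5\sqrt{p/n}\le1/4$. Draw $x$
uniformly from the unit ball of $\mathbb{R}^p$, independently of the sample.

Given the sample, let $v$ be a unit vector with $Av=\pm\|A\|v$. With
probability $3^{-p}$, the point $x$ lands in the ball of radius $1/3$ about
$2v/3$. Its angle $\phi$ with $v$ then satisfies $\sin\phi\le1/2$. Splitting
$x$ along $v$ and the $A$-invariant subspace $v^\perp$, we get
\[
|x^TAx|\ge(\cos^2\phi-\sin^2\phi)\|A\|\,\|x\|^2\ge\tfrac12\|A\|\,\|x\|^2 .
\]
Given $x$ instead, we may apply \eqref{chi} with $w=\Omega^{1/2}x$. The two
ways of conditioning yield
\begin{equation}\label{fubini}
3^{-p}\,\PP(\|A\|>2t)\le\PP\bigl(|x^TAx|>t\|x\|^2\bigr)\le2e^{-25p/8}.
\end{equation}
As $\log3<9/8$, we have $\|A\|\le2t\le1/2$ with probability at least
$1-2e^{-2p}$. In that case $\Sigma_n$ is invertible, and
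\[
\|\Sigma_n^{-1}-\Omega\|
=\bigl\|\Omega^{1/2}\{(I+A)^{-1}-I\}\Omega^{1/2}\bigr\|
\le\frac{M\|A\|}{1-\|A\|}\le20M\sqrt{p/n}.
\]

On the event \eqref{sup}, the symmetric matrix $\tilde S-S^*$ has at most
$s_0(p)$ nonzero entries in each row, each of magnitude at most
$(5+9)M_p\tau_n$. Therefore
\[
\|\tilde S-S^*\|\le\|\tilde S-S^*\|_{1\to1}\le14s_0(p)M_p\tau_n
\le14C_1\sqrt{p/n}.
\]
Since $\hat L-L^*=(\tilde S-S^*)-(\Sigma_n^{-1}-\Omega)$, the last two displays
prove \eqref{spec}. By Weyl's inequality, the $r$ largest eigenvalues of
$\hat L$ are at least $\sigma-C_3\sqrt{p/n}$ and the others are at most
$C_3\sqrt{p/n}$. So exactly $r$ are kept when $\sigma>2C_3\sqrt{p/n}$.
\end{proof}

\begin{remark}
The sample size condition of Ren and Zhou is
$\sqrt{p/n}\le1/(16\sqrt2M^2)$, that is, $n\ge512M^4p$. This implies
$n\ge400p$, so by Remark \ref{full1} our Theorem \ref{rank} contains their
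Theorem 2. Their proof invokes sign consistency. Ours uses only the inclusion
of supports, and needs no lower bound on $\theta$.
\end{remark}

\section{Concluding remarks and further questions}

Both theorems come from testing the scalar bound \eqref{chi} in suitable
directions: the fixed vectors $e_i\pm\omega_j$ for the signs, and one random
vector for the rank. In the first proof, feasibility of $\Omega$ is the only
event needed, because the term $\omega_i^T\Sigma_nb$ cancels in
\eqref{identity}. In the second, the single line \eqref{fubini} does the work
usually assigned to Gaussian comparison, to a covering argument, or to entropy
duality.

Normality enters only through \eqref{chi}, so the proofs apply to any sampling
distribution that satisfies this bound. They do depend on the columnwise form
of the program \eqref{lp}. In particular, they do not address the question,
raised by Ren and Zhou, of whether the regularized likelihood estimator of
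\citet{CPW} succeeds under equally weak conditions on $\theta$ and $\sigma$.

\begin{thebibliography}{10}

\bibitem[Bickel and Levina(2008)]{BL}
Bickel, P.~J. and Levina, E. (2008).
Regularized estimation of large covariance matrices.
\emph{Ann. Statist.} \textbf{36} 199--227.

\bibitem[Cai, Liu and Luo(2011)]{CLL}
Cai, T., Liu, W. and Luo, X. (2011).
A constrained $\ell_1$ minimization approach to sparse precision matrix
estimation. \emph{J. Amer. Statist. Assoc.} \textbf{106} 594--607.

\bibitem[Cai, Liu and Zhou(2016)]{CLZ}
Cai, T.~T., Liu, W. and Zhou, H.~H. (2016).
Estimating sparse precision matrix: Optimal rates of convergence and adaptive
estimation. \emph{Ann. Statist.} \textbf{44} 455--488.
Cited in the version arXiv:1212.2882.

\bibitem[Chandrasekaran, Parrilo and Willsky(2012)]{CPW}
Chandrasekaran, V., Parrilo, P.~A. and Willsky, A.~S. (2012).
Latent variable graphical model selection via convex optimization.
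\emph{Ann. Statist.} \textbf{40} 1935--1967.

\bibitem[Davidson and Szarek(2001)]{DS}
Davidson, K.~R. and Szarek, S.~J. (2001).
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces} \textbf{I} 317--366.
North-Holland, Amsterdam.

\bibitem[Dixon(1983)]{Di}
Dixon, J.~D. (1983).
Estimating extremal eigenvalues and condition numbers of matrices.
\emph{SIAM J. Numer. Anal.} \textbf{20} 812--814.

\bibitem[Loh and Tan(2015)]{LT}
Loh, P.-L. and Tan, X.~L. (2015).
High-dimensional robust precision matrix estimation: Cellwise corruption under
$\epsilon$-contamination. arXiv:1509.07229.

\bibitem[Ren and Zhou(2012)]{RZ}
Ren, Z. and Zhou, H.~H. (2012).
Discussion: Latent variable graphical model selection via convex optimization.
\emph{Ann. Statist.} \textbf{40} 1989--1996.

\bibitem[Wang, Franks and Oh(2021)]{WFO}
Wang, K., Franks, A. and Oh, S.-Y. (2021).
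Learning Gaussian graphical models with latent confounders. arXiv:2105.06600.

\bibitem[Zhivotovskiy(2021)]{Zh}
Zhivotovskiy, N. (2021).
Dimension-free bounds for sums of independent matrices and simple tensors via
the variational principle. arXiv:2108.08198.

\end{thebibliography}
\end{document}
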